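# An exponential Welch bound and the Gaussian limit of linear accessibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Random spherical dictionaries make $k$ active features out of $m$ linearly accessible in $O(k\log m)$ dimensions, because their interference has Gaussian tails. False positives depend only on the upper tail, so a dictionary with separately designed probes might do better by skewing its interference downward. We prove a sharp inequality that limits this strategy: no mean-zero dictionary, whatever its probes, has asymptotically smaller exponential moments than the sphere. We then turn the inequality into a converse for support recovery. For independently drawn features under a diffuseness condition, which admits sparse and skewed ensembles, reliable decoding requires $k/d+\sigma^2\le(1+o(1))/(2\ln(m/k))$, where $\sigma^2$ is the noise variance. The spherical matched filter reaches this boundary. Within this class, both the constant $2$ and the additive trade-off between interference and noise are therefore optimal.

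## 1 Introduction

More than $d$ directions in $\mathbb R^d$ must overlap. The Welch bound measures this through the mean squared overlap (Welch, 1974), and it persists when features are stored and read along different vectors (Alon, 2003; Borobia et al., 2026). Garg et al. (2026) use related rank bounds to show that linear decoding of every $k$-sparse input needs nearly $k^2\log m$ dimensions.

For a fixed support, Vompa (2026) proves that $O(k\log m)$ dimensions suffice, and Ivanitskiy et al. (2026) give related guarantees for tight frames. Vompa's proof rests on one estimate for independent uniform unit vectors:
$$\mathbb E\big[e^{\lambda\langle a,a'\rangle}\mid a\big]\le e^{\lambda^2/(2d)}.\tag{1}$$
That paper also observes that interference and noise draw on a common variance budget. Sharp thresholds are known for Gaussian dictionaries (Fletcher et al., 2009; Li et al., 2026). We ask whether another dictionary can improve on (1), or on the threshold it yields.

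Second moments cannot decide this. With positive coefficients, false positives come from the upper tail alone, and a distribution can keep most of its variance in its lower tail. If every probe equals its unit-norm column, positive definiteness controls the mean of $e^{\lambda\langle a_i,a_j\rangle}$ (Schoenberg, 1942). Sparse autoencoders use untied probes, for which this tool is unavailable and odd moments can be negative.

We establish three results:

- A sharp converse to (1) for every mean-zero dictionary and every choice of probes (Theorem 1).
- As a consequence, the exponential moment method cannot give any such dictionary a better leading exponent, averaged over features, than it gives the sphere (Corollary 1).
- For diffuse ensembles, the limit binds the actual recovery probability, with noise and at every fixed failure probability (Theorem 2).

## 2 Theory: limits on one-sided interference

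Feature $i$ has a column $a_i\in\mathbb R^d$ and a probe $b_i\in\mathbb R^d$. We write $\mathsf I$ for mutual information and $\mathrm{KL}$ for relative entropy, both in nats.

### 2.1 Exponential moments of arbitrary dictionaries

Define
$$\Gamma(T)=\max_{0\le t<1}\Big[tT+\frac d2\ln(1-t^2)\Big].$$
For $0\le T\ll d$, this equals $(1-o(1))T^2/(2d)$.

**Theorem 1 (Exponential Welch bound).** *Let $a_i,b_i\in\mathbb R^d$ for $i\in[m]$, with $\sum_i a_i=0$. Put $T=\frac1m\sum_i\langle b_i,a_i\rangle$. Then*
$$\frac1m\sum_{i=1}^m\ln\Big(\frac1m\sum_{j=1}^m e^{\langle b_i,a_j\rangle}\Big)\ge\Gamma(T).$$
*More strongly, two uniform indices $i,j$ can be coupled so that $\mathbb E\langle b_i,a_j\rangle-\mathsf I(i;j)\ge\Gamma(T)$.*

Scaling the probes toward zero recovers the second-moment Welch bound. The function $\Gamma$ is also sharp at every other scale. On the sphere with $b=\lambda a$, the overlap $\langle a,a'\rangle$ has density proportional to $(1-t^2)^{(d-3)/2}$. Laplace's method then makes the left side $\Gamma(\lambda)+o(d)$ when $d\to\infty$ with $\lambda/d>0$ fixed. Finite symmetric dictionaries approximate this value.

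**Corollary 1 (Optimal Chernoff exponent).** *Suppose that $\sum_i a_i=0$ and $\langle b_i,a_i\rangle=1$. Let $I_i$ be the response of $b_i$ to a sum of $k$ columns sampled with replacement. For $0<\tau<k$,*
$$\frac1m\sum_i\sup_{\lambda\ge0}\big[\lambda\tau-\ln\mathbb E e^{\lambda I_i}\big]\le-\frac{kd}{2}\ln\Big(1-\frac{\tau^2}{k^2}\Big).$$

To see this, apply Theorem 1 to the probes $\lambda_ib_i$ and take $t=\tau/k$ in $\Gamma$. For $\tau\ll k$, the right side is $(1+o(1))d\tau^2/(2k)$. This is the exponent that (1) gives for the sphere.

### 2.2 Fixed-support decoding

A limit on Chernoff bounds does not prove that decoding fails. Tails can be smaller than those bounds, and false positives can concentrate on a few inputs. We address both issues for independently drawn features.

**Definition 1 (Ensemble).** An ensemble is a compactly supported law $\mu$ of a column, probe and bias $X=(a,b,\beta)$, satisfying
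$$\mathbb Ea=0,\qquad \mathbb E\|a\|^2\le1,\qquad \langle b,a\rangle=1.$$
Draw $m$ features independently from $\mu$. For a fixed support $S$ of size $k$, set
$$y=\sum_{j\in S}a_j+z,\qquad z\sim N(0,\sigma^2\mathrm{Id}),\qquad \widehat x_i=\langle b_i,y\rangle+\beta_i,$$
where $z$ is independent of the features and $\sigma\ge0$. TopK decoding returns the set $\widehat S$ of the $k$ highest scores.

If any threshold separates active from inactive scores, then $\widehat S=S$. Throughout, $L=\ln(m/k)$.

**Definition 2 (Diffuse ensemble).** An ensemble is $\gamma$-diffuse if every probe $b$ in its support satisfies
$$k\,\mathbb E\big[e^{L\langle b,a'\rangle^2/\gamma}-1\big]\le L,\qquad \sigma^2\|b\|^2\le\gamma,$$
where $a'$ is a fresh column.

The condition makes the typical interference small and large individual overlaps rare. It allows an overlap to have subgaussian variance proxy of order $\gamma/L$. At $d\asymp kL$, this is about $\gamma k$ times the proxy in (1), and the total interference need not have Gaussian tails (Section 3).

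**Lemma 1 (Cost of imitating an active feature).** *Let $\mu$ be $\gamma$-diffuse, with $\kappa=\gamma^{1/4}\le1/15$. Put $n=k-1\ge1$ and suppose that*
$$D:=\frac1{2(n/d+\sigma^2)}\le L.$$
*Let $U$ be distributed as the sum of $n$ independent columns and the noise. For each $t\in[0,2]$, there is a coupling of $X\sim\mu$ with $U$ such that*
$$\mathsf I(X;U)\le t^2D+15\kappa L,\qquad \mathbb E\big(t-\langle b_X,U\rangle\big)_+\le8\kappa.$$

Informally, about $D$ nats suffice to select an inactive feature whose probe responds as though it were active. Taking the top $k$ of $m$ candidates supplies $L$ nats.

**Theorem 2 (Fixed-support converse).** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. If $k,L\ge1/\gamma$ and the ensemble is $\gamma$-diffuse, then with probability at least $1-\varepsilon$,*
$$\frac{|\widehat S\cap S|}{k}\le\frac{1}{2L\,(k/d+\sigma^2)}+\varepsilon.$$

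**Corollary 2 (Sharp recovery threshold).** *Fix $\varepsilon\in(0,1)$ and let $k,L\to\infty$.*

1. *If $2L(k/d+\sigma^2)\ge1+\varepsilon$, every $o(1)$-diffuse ensemble misses a constant fraction of $S$ with probability tending to one. In particular, no separating threshold exists.*
2. *If $2L(k/d+\sigma^2)\le1-\varepsilon$, the spherical matched filter recovers a $1-o(1)$ fraction of $S$ with probability tending to one. If also $\ln k=o(\ln m)$, a separating threshold exists with probability tending to one.*

The proofs are in Appendices A and B.

## 3 Examples: evaluating the hypotheses

### 3.1 Dense and sparse dictionaries

Suppose that $k,L\to\infty$, $d\asymp kL$ and $\sigma\to0$. Spherical and Rademacher ensembles with $b=a$ are then $o(1)$-diffuse.

So is the following family. Fix a finitely supported law of pairs $(u,u^*)$ in $\mathbb R^r$ with $\|u\|\le1$ and $\langle u,u^*\rangle=1$. Use $w\asymp L$ tables, each containing $B\asymp k$ blocks of dimension $r$. In every table, a feature independently selects a uniform block and a pair. It places $u/\sqrt w$ in that block of its column and $u^*/\sqrt w$ in that block of its probe. Finally, center the columns and rescale each probe so that $\langle b,a\rangle=1$.

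This family includes counting Bloom filters, Count-Sketch with mean readout, and sparse block codes with untied probes. Its interference is asymptotically compound Poisson, and its tails at probability $e^{-\Theta(L)}$ are not Gaussian. Appendix C verifies diffuseness.

### 3.2 Active versus inactive interference

Downward skew is possible. Take $r=3$, $u=e_i$ and $u^*=2e_i-(1,1,1)$, with $i$ uniform. A collision contributes $+1$ with probability $1/3$ and $-1$ with probability $2/3$, so the interference has negative third cumulant. Its variance, however, rises to about $3k/d$. Theorem 2 shows that no such exchange of variance for skew beats the sphere.

The lower tail, which harms active features, obeys no analogous bound. A regular simplex has all overlaps at least $-1/d$, so $\mathbb Ee^{-\lambda\langle a,a'\rangle}\le e^{\lambda/d}$ for every $\lambda\ge0$.

## 4 Discussion

The proof of Theorem 1 reweights the features by a small symmetric perturbation and subtracts the perturbation's covariance from the kernel. The reweighting is borrowed from stochastic localization (Eldan, 2013). The resulting cancellation is the second-moment identity of multiplicative chaos (Kahane, 1985). We apply a single such step at an extremal configuration.

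The coupling form of Theorem 1 belongs to information-constrained optimal transport, which Bai et al. (2023) studied with a Gaussian marginal. We are not aware of an earlier sharp bound of this form for two arbitrary marginals.

### 4.1 Limitations

Theorem 1 and Corollary 1 hold for all mean-zero dictionaries, but Theorem 2 does not. It assumes diffuseness, unit coefficients and independent features, so it does not cover probes trained on the other columns.

Some restriction is necessary. Draw columns uniformly from $\lceil k^2/\Delta\rceil$ mutually orthogonal unit circles, as in Lenz's classical construction. With probability at least $1-\Delta$, the active columns lie on distinct circles. The noiseless matched filter then succeeds however large $m$ is.

For exact recovery, the two parts of Corollary 2 match only when $\ln k=o(\ln m)$. For recovery of all but a vanishing fraction, they match whenever $k$ and $m/k$ tend to infinity.

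## 5 Conclusion

The sphere is asymptotically extremal for the positive exponential moments of interference, even against untied probes. For diffuse ensembles, this places the boundary of linear accessibility at $2(k/d+\sigma^2)\ln(m/k)=1$. Neither sparse columns nor skewed probes can improve it.

## A The exponential Welch bound

We use the theorem of Sinkhorn (1967): the rows and columns of a positive matrix can be rescaled to give any prescribed positive probability marginals.

### A.1 Perturbation identity

Let $\phi(s)=e^s-1-s\ge0$. For a probability vector $\nu$ and a real matrix $N$ on its support, define
$$J(\nu,N)=\sum_{u,v}\nu_u\nu_v\phi(N_{uv}),\qquad Q_N(\eta)=\sum_{u,v}\nu_u\nu_vN_{uv}\eta_u\eta_v.$$
The quadratic form $Q_N$ has trace $\sum_u\nu_uN_{uu}$ on $L^2(\nu)$.

If $M$ has rank at most $d$, then $Q_M$ vanishes on a subspace of codimension at most $d$. Any form dominated by $Q_M$ therefore has at most $d$ positive eigenvalues. This gives the following fact.

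**(F)** If $Q_N\le Q_M$ on a subspace $E$, and $Q_N$ has trace at least $R>0$ on $E$, then some unit vector $\eta\in E$ has $Q_N(\eta)\ge R/d$.

Let $\eta$ have mean zero and variance one under $\nu$. For $\theta\in[0,1]$ and small real $h$, put
$$\nu^h_u=\nu_u(1+h\eta_u),\qquad r_u=\ln\frac{1+\theta h\eta_u}{1+h\eta_u},$$
$$N^h_{uv}=N_{uv}-\theta^2h^2\eta_u\eta_v+r_u+r_v.$$
An overline denotes the average over $h$ and $-h$. We claim that
$$\overline{J(\nu^h,N^h)}=J(\nu,N)-h^2\big(Q_N(\eta)-(1-\theta)^2\big)+O(h^3).\tag{2}$$

In the exponential part of $J$, the $(u,v)$ term is multiplied by
$$(1+\theta h\eta_u)(1+\theta h\eta_v)e^{-\theta^2h^2\eta_u\eta_v},$$
whose average is $1+O(h^4)$. The constant part is unchanged. For the linear part, use
$$\sum_u\nu_u^h\eta_u=h,\qquad \sum_u\nu_u^hr_u=-\mathrm{KL}(\nu^h\|\nu^{\theta h})=-\tfrac12(1-\theta)^2h^2+O(h^3).$$
The average of $\sum\nu_u^h\nu_v^hN^h_{uv}$ thus increases by $h^2(Q_N(\eta)-(1-\theta)^2)+O(h^3)$. This proves (2).

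### A.2 Proof of Theorem 1

Let $M_{ij}=\langle b_i,a_j\rangle$. Call $(\nu,N)$ *admissible* if $\nu$ is a probability vector on $[m]$ and $c^\top Nc\le c^\top Mc$ for every zero-sum vector $c$ on the support of $\nu$. Define
$$T(\nu,N)=\tfrac12\sum_{u,v}\nu_u\nu_v\,(N_{uu}+N_{vv}-N_{uv}-N_{vu}).$$
This is the trace of $Q_N$ on mean-zero functions. We show that every admissible pair satisfies
$$J(\nu,N)\ge\Gamma(T(\nu,N)).\tag{3}$$
If not, then $\Psi=J-\omega\Gamma(T)$ has negative infimum for some $\omega\in(0,1)$.

*The infimum is attained.* Admissibility bounds each bracket in $T$ from above by the corresponding bracket for $M$. Hence $T$ is bounded above, and $J$ is bounded along a minimizing sequence. Pass to a subsequence on which the weights converge to some $\nu$. Since $\phi(s)\to\infty$ as $|s|\to\infty$, a further subsequence has convergent matrix entries on the support of $\nu$.

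The limit is admissible. The discarded terms of $J$ are nonnegative, and those of $T$ have nonpositive upper limit. As $\Gamma$ is continuous and nondecreasing, the limit minimizes $\Psi$.

*The minimizer can be improved.* Since $\Psi<0$, we have $T>0$. Put $t=\Gamma'(T)\in(0,1)$, so that $T/d=t/(1-t^2)$. By (F), there is a mean-zero unit vector $\eta$ with
$$Q:=Q_N(\eta)\ge\frac t{1-t^2}.$$
Perturb with $\theta=1/(1+t)$. Admissibility is preserved, and
$$\overline{T(\nu^h,N^h)}=T-h^2(Q+\theta^2)+O(h^3).$$
By (2) and the convexity of $\Gamma$, the average of $\Psi$ decreases by at least
$$h^2\big[Q-(1-\theta)^2-\omega t(Q+\theta^2)\big]+O(h^3).$$
The bracket is positive, because $\omega<1$ and
$$(1-t)Q\ge\frac t{1+t}=(1-\theta)^2+t\theta^2.$$
This contradicts minimality and proves (3).

Now take $\nu$ uniform and $N_{ij}=M_{ij}-f_i-g_j$. This pair is admissible. Since the columns sum to zero, $T(\nu,N)$ is the $T$ of the theorem.

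Choosing $g=0$ and $f_i=\ln(\frac1m\sum_je^{M_{ij}})$ gives the first claim. For the second, choose $f,g$ by Sinkhorn's theorem so that $e^{N_{ij}}/m^2$ has uniform marginals. Under that coupling,
$$J=\mathbb E(f_i+g_j)=\mathbb EM_{ij}-\mathsf I(i;j).\qquad\blacksquare$$

## B The fixed-support converse

Write $\xi(x,v)=\langle b_x,a_v\rangle$. The entropy inequality $\mathbb E_\pi F\le\mathrm{KL}(\pi\|\mu)+\ln\mathbb E_\mu e^F$ and diffuseness give, for every $x$ and every law $\pi$,
$$\mathbb E_{V\sim\pi}\,\xi(x,V)^2\le\gamma\Big(\frac{\mathrm{KL}(\pi\|\mu)}L+\frac1k\Big).\tag{4}$$
In particular,
$$\mathbb E_{\pi\otimes\pi}|\xi|\le\kappa^2\Big(1+\frac{\mathrm{KL}(\pi\|\mu)}L\Big).\tag{5}$$

It suffices to prove Lemma 1 for finitely supported $\mu$ and $\kappa\le1/14$, with constants $14$ and $7$ in place of $15$ and $8$. To reduce to this case, partition the support into cells of vanishing diameter. Replace $(a,b)$ by its cell mean and renormalize $b$. By Jensen's inequality, the new ensemble is $(1+o(1))\gamma$-diffuse. A coupling for it lifts to $\mu$ by independent sampling within cells. The lift adds no mutual information and changes $\langle b_X,U\rangle$ by $o(1)$ in $L^1$.

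### B.1 The inequality with side information

**Lemma 2.** *Let $(X,W)$ take finitely many values, with $X\sim\mu$. Let $V\sim\mu$ be independent of $(X,W)$, and let $0\le\lambda(x,w)\le L/\kappa$. For all functions $f,g$,*
$$\mathbb E\,\phi\big(\lambda(X,W)\xi(X,V)-f(X,W)-g(V,W)\big)\ge\frac{\big(\mathbb E\lambda-\kappa L-\kappa\,\mathsf I(X;W)\big)_+^2}{(2+\kappa)d}.$$

*Proof.* For $u=(x,w)$ and $v=(x',w')$, put
$$M_{uv}=\lambda(x,w)\xi(x,x'),\qquad G_{uv}=f(x,w)+g(x',w).$$
The matrix $M$ has rank at most $d$. Let $\nu$ range over laws on the support of $(X,W)$ with the same $w$-marginal, and let $K$ range over positive semidefinite matrices. Define
$$H(\nu)=\sum_w\nu(w)\,\mathrm{KL}\big(\nu(\cdot\mid w)\,\|\,\mu\big),$$
$$R(\nu,K)=\sum_u\nu_u(M_{uu}-K_{uu})-\kappa L-\kappa H(\nu).$$
For $0<\omega<1/((2+\kappa)d)$, we show that
$$\Psi=J(\nu,M-G-K)-\omega R_+^2\ge0.$$
The lemma follows by taking $\nu$ to be the law of $(X,W)$ and $K=0$.

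Suppose the infimum is negative. Along a minimizing sequence, eventually $R>0$, so $\sum_u\nu_uK_{uu}\le L/\kappa$. Pass to a subsequence on which the weights converge, and on which $K$ converges on the limiting support. Set the other entries of $K$ to zero. In this limit $J$ cannot increase and $R$ cannot decrease. We obtain a minimizer with $R>0$.

Let $E\subset L^2(\nu)$ consist of the functions with conditional mean zero given $w$. On $E$, the form $Q_G$ vanishes, and $Q_K$ has trace at most $\sum_u\nu_uK_{uu}$. By (5), the trace of $Q_M$ on $E^\perp$ is
$$\sum_w\nu(w)\,\mathbb E_{\nu(\cdot|w)^{\otimes2}}M\le\kappa L+\kappa H(\nu).$$
Hence $Q_{M-G-K}$ has trace at least $R$ on $E$. Choose $\eta\in E$ by (F).

Perturb with $\theta=1$. This preserves the $w$-marginal and replaces $K$ by $K+h^2\eta\eta^\top$. By (2), the average of $J$ decreases by at least $h^2R/d+O(h^3)$. Also $\overline H=H+h^2/2+O(h^3)$, so
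$$\overline R=R-(1+\kappa/2)h^2+O(h^3).$$
By convexity,
$$\overline\Psi\le\Psi-h^2R\big(1/d-(2+\kappa)\omega\big)+O(h^3),$$
contradicting minimality. ∎

### B.2 Interference coupling

Split $t=t_1+t_2$ in the proportions $n/d:\sigma^2$. Then
$$\frac{t_1^2d}{2n}+\frac{t_2^2}{2\sigma^2}=t^2D\le4L,\tag{6}$$
with the second term omitted if $\sigma=0$.

*One column.* Suppose that $W$ takes finitely many values and $\mathsf I(X;W)\le5L$. We construct $Y\sim\mu$, independent of $W$, such that
$$n\,\mathsf I(X;Y\mid W)+\frac L\kappa\,\mathbb E\big(t_1-n\,\mathbb E[\xi(X,Y)\mid X,W]\big)_+\le\frac{t_1^2d}{2n}+14\kappa L.\tag{7}$$
The right side is at most $5L$. The left side is the maximum, over functions $0\le\lambda(X,W)\le L/\kappa$, of
$$n\,\mathsf I(X;Y\mid W)+t_1\mathbb E\lambda-n\,\mathbb E[\lambda\,\xi(X,Y)].\tag{8}$$
The allowed joint laws form a compact convex set. On that set, (8) is continuous and convex, and it is linear in $\lambda$. By the minimax theorem, it suffices to find a suitable law for each fixed $\lambda$.

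Apply Sinkhorn's theorem for each value of $W$. It gives an allowed law with density $e^{\lambda\xi-f-g}$ relative to the law of $(X,W,V)$. Since $\mathbb Ea_V=0$, this law satisfies
$$\mathbb E[\lambda\,\xi(X,Y)]-\mathsf I(X;Y\mid W)=\mathbb E(f+g)=\mathbb E\,\phi\big(\lambda\xi(X,V)-f-g\big).$$
Lemma 2 therefore bounds (8) by
$$t_1\mathbb E\lambda-\frac{n(\mathbb E\lambda-6\kappa L)_+^2}{(2+\kappa)d}\le6\kappa Lt_1+\Big(1+\frac\kappa2\Big)\frac{t_1^2d}{2n}.$$
Together with (6), this proves (7).

*All columns.* Apply (7) successively, with $W=(Y_1,\dots,Y_{j-1})$ at step $j$. Each step adds at most $5L/n$ to $\mathsf I(X;W)$, so the hypothesis persists. The resulting $Y_1,\dots,Y_n$ are independent with law $\mu$, and
$$\mathsf I(X;Y_1,\dots,Y_n)\le\frac{t_1^2d}{2n}+14\kappa L.\tag{9}$$

Put $g_j=\mathbb E[\xi(X,Y_j)\mid X,Y_1,\dots,Y_{j-1}]$. By (7), $\mathbb E(t_1-\sum_jg_j)_+\le5\kappa$. Independence of the $Y_j$ gives $\sum_j\mathsf I(X;Y_j)\le5L$. Orthogonality of martingale differences and (4) now yield
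$$\mathbb E\Big(\sum_j\big(\xi(X,Y_j)-g_j\big)\Big)^2\le\sum_j\mathbb E\,\xi(X,Y_j)^2\le6\gamma.$$
Consequently,
$$\mathbb E\Big(t_1-\sum_j\xi(X,Y_j)\Big)_+\le5\kappa+3\kappa^2.\tag{10}$$

### B.3 Noise coupling

If $\sigma=0$, (9) and (10) already prove Lemma 1. Otherwise, let $W=(Y_1,\dots,Y_n)$ and take an independent Brownian motion $B_s$ in $\mathbb R^d$. Set
$$Z_s=t_2s\,a_X+\sigma B_s,\qquad \widehat a_s=\mathbb E[a_X\mid W,(Z_u)_{u\le s}].$$
The innovations theorem (Liptser and Shiryaev, 2001, Chapter 7) states that $\sigma^{-1}(Z_s-t_2\int_0^s\widehat a_u\,du)$ is a Brownian motion in the filtration generated by $W$ and $Z$. Thus
$$z=Z_1-t_2\int_0^1\widehat a_s\,ds$$
has law $N(0,\sigma^2\mathrm{Id})$ and is independent of $W$. It follows that $U=\sum_ja_{Y_j}+z$ has the required law.

Comparing $Z$ with $\sigma B$ on $[0,1]$ gives $\mathsf I(X;Z\mid W)\le t_2^2\,\mathbb E\|a\|^2/(2\sigma^2)$. By (6) and (9),
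$$\mathsf I(X;U)\le\mathsf I(X;W,Z)\le t^2D+14\kappa L\le5L.$$
Applying (5) to the posterior law of $X$ gives $\mathbb E|\langle b_X,\widehat a_s\rangle|\le6\kappa^2$. Moreover,
$$\langle b_X,z\rangle=t_2-t_2\int_0^1\langle b_X,\widehat a_s\rangle\,ds+\sigma\langle b_X,B_1\rangle.$$
Hence $\mathbb E(t_2-\langle b_X,z\rangle)_+\le13\kappa^2$. With (10), the total expected shortfall is at most $5\kappa+16\kappa^2\le7\kappa$. This proves Lemma 1. ∎

### B.4 Proof of Theorem 2

Fix a small $\delta\le\min(\varepsilon,1/6)$ and take $\gamma=\delta^8$, so that $\kappa=\delta^2$. We may assume that the claimed bound is below one. Since $k\ge1/\varepsilon$, this gives $D\le L$.

Let $U=\sum_{j\le n}a_{Y_j}+z$ with independent summands, and define
$$s(x,U)=\beta_x+\langle b_x,U\rangle,\qquad p_c(U)=\mu\{x:s(x,U)\ge c\},\qquad q=Le^{-L}.$$

**Step 1: the competing scores concentrate.** We find a deterministic $c$ with
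$$\mathbb P(p_c<q)\le\delta,\qquad \mathbb P(p_{c+3\delta}\ge2q)\le\delta.\tag{11}$$
Set $c=\sup\{c':\mathbb P(p_{c'}\ge2q)>\delta\}-2\delta$. The second inequality holds by definition, and $\mathbb P(p_{c+\delta}\ge2q)>\delta$. Define
$$F(U)=\max_{\pi\le\mu/(2q)}\int\min\{(s(x,U)-c)_+,\delta\}\,d\pi(x),$$
where $\pi$ ranges over probability laws. Then $F=\delta$ when $p_{c+\delta}\ge2q$, whereas $F\le\delta/2$ when $p_c<q$. If the first inequality in (11) failed, we would have $\operatorname{Var}F>\delta^4/4$.

Draw $X^*$ from a maximizing $\pi$. Its conditional density is at most $1/(2q)$, so
$$\sum_j\mathsf I(X^*;Y_j)\le\ln\frac1{2q}\le L.$$
Let $F^{(j)}$ be the value after replacing $Y_j$ by an independent copy $Y_j'$. The Efron–Stein and Gaussian Poincaré inequalities (Boucheron et al., 2013), followed by (4), give
$$\begin{aligned}\operatorname{Var}F&\le\sigma^2\sup\|b\|^2+\sum_j\mathbb E(F-F^{(j)})_+^2\\&\le\gamma+\sum_j\mathbb E\big(\xi(X^*,Y_j)-\xi(X^*,Y_j')\big)^2\le7\gamma.\end{aligned}$$
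Since $7\gamma<\delta^4/4$, this proves (11).

**Step 2: few features can have a high bias.** Let $\mathcal H=\{x:\beta_x\ge c-1-2\delta\}$, and apply Lemma 1 with $t=1+6\delta$. By Markov's inequality, $\langle b_X,U\rangle\ge1+5\delta$ except with probability $8\delta$. Thus the event
$$\{s(X,U)\ge c+3\delta\}\cap\{p_{c+3\delta}(U)<2q\}$$
has probability at least $\mu(\mathcal H)-9\delta$ under the coupling. Under independence, its probability is at most $2q$. Data processing gives
$$\big(\mu(\mathcal H)-9\delta\big)\ln\frac1{2q}\le(1+6\delta)^2D+15\delta^2L+\ln2.$$
Since $k,L\ge\delta^{-8}$,
$$\mu(\mathcal H)\le\frac1{2L(k/d+\sigma^2)}+O(\delta).\tag{12}$$

**Step 3: the remaining active features are missed.** Fix $i\in S$ and take $U=y-a_i$, which is independent of $X_i$. Diffuseness gives $\mathbb E\langle b_i,U\rangle^2\le2\gamma$. Outside an event of probability $O(\delta)$, the condition $X_i\notin\mathcal H$ therefore implies $\widehat x_i<c-\delta$.

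When $p_c(U)\ge q$, the number of inactive $j$ with $s(X_j,U)\ge c$ is conditionally binomial with mean at least $Lk/2$. By (11) and Chebyshev's inequality, at least $k$ such features exist except with probability $O(\delta)$.

Select the first $k$ of them. This selection is independent of $X_i$, so each has $|\xi(X_j,X_i)|>\delta$ with probability at most $\gamma/(k\delta^2)$. Except with probability $O(\delta)$, all $k$ have $\widehat x_j\ge c-\delta$. Hence
$$\mathbb P(i\in\widehat S,\ X_i\notin\mathcal H)=O(\delta).$$

By Markov's inequality, these features make up an $O(\sqrt\delta)$ fraction of $S$, except with probability $\sqrt\delta$. By Chebyshev's inequality, the fraction of $S$ in $\mathcal H$ exceeds $\mu(\mathcal H)+\delta$ with probability at most $\delta$. Combine these bounds with (12) and take $\delta$ small enough. ∎

### B.5 Proof of Corollary 2

Part 1 follows from Theorem 2.

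For Part 2, (1) shows that each score error is subgaussian with variance proxy $k/d+\sigma^2\le(1-\varepsilon)/(2L)$. Use the threshold $1-\varepsilon/4$. The expected number of false positives is at most $ke^{-\varepsilon L/2}$, and the expected number of false negatives is at most $ke^{-\varepsilon^2L/16}$. TopK misses no more features than the sum of these two counts. Both expectations are $o(k)$, and both are $o(1)$ if $\ln k=o(\ln m)$. ∎

## C Diffuseness of the examples

Fix $\gamma$ and put $s=L/\gamma$. All the probes have bounded norm, so the noise condition follows from $\sigma\to0$. For the overlap condition, use $e^{s\xi^2}=\mathbb E_ge^{\sqrt{2s}\,g\xi}$ with $g$ standard normal.

Spherical and Rademacher columns satisfy (1). For large $k$ and $L$, this gives
$$\mathbb Ee^{s\xi^2}-1\le(1-2s/d)^{-1/2}-1=O\big(1/(\gamma k)\big).$$

For the sparse family, condition on the probe. Then $\xi=w^{-1}\sum_{l\le w}\zeta_l$, where the $\zeta_l$ are independent and centered, with $|\zeta_l|\le C$ and $\mathbb E\zeta_l^2\le C/k$. Hence
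$$\ln\mathbb Ee^{u\zeta_l}\le\ell(u):=\min\{C|u|,\ Cu^2e^{C|u|}/k\}\le\epsilon_ku^2,$$
where $\epsilon_k\to0$. Set $u=\sqrt{2s}\,g/w$. For large $k$ and $L$,
$$\mathbb Ee^{s\xi^2}-1\le\mathbb E_g\big[w\ell(u)e^{w\ell(u)}\big]\le\frac{2Cs}{kw}\,\mathbb E_g\big[g^2e^{C|u|+2s\epsilon_kg^2/w}\big]=O\big(1/(\gamma k)\big).$$

In both cases the bound is eventually below $L/k$, as Definition 2 requires.
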